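# The Capacity Cost of a Temperature Limit in Gaussian and Energy Harvesting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** Power scheduling for transmitters that heat up assumes that power $P$ yields rate $\frac12\log(1+P)$. A codeword does not have constant power, however, and a hard temperature limit applies at each of its symbols. We determine how much capacity this costs. For the Gaussian channel with any non-increasing thermal impulse response, and SNR bounded away from zero, we give an explicit formula for the loss. It is correct up to constant factors that do not depend on the response, with or without feedback. For a thermal time constant of $\tau$ symbols, the loss has order $\tau^{-2/3}$ under first order cooling and $\tau^{-1/2}\log\tau$ under planar heat diffusion. We then treat, without feedback, an energy harvesting transmitter with first order cooling, an unlimited battery, temperature dependent leakage, processing cost and non-zero harvesting heat. We find its capacity up to $o(1/\tau)$, provided that the i.i.d. arrivals are large enough for temperature to be the binding constraint and harvested energy exceeds the leakage it causes.

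## I. INTRODUCTION

A transmitter turns much of its energy into heat, and an implant or a small sensor must stay below a critical temperature. Ozel, Ulukus and Grover [1] found throughput optimal power schedules under such a limit for a first order thermal model, and left spatial temperature variation open. Baknina, Ozel and Ulukus [2], whose paper is our starting point, studied three further effects one at a time: temperature dependent leakage, processing cost, and the heat produced by harvesting. See also [3].

The formulations in [1], [2] apply the limit to a smooth power profile $p(t)$ and credit it with the rate $\frac12\log(1+p(t))$. That rate requires codewords that look Gaussian, and their energy fluctuates on every time scale. When energy is plentiful, the optimal schedule holds the temperature exactly at the limit, which leaves no room for fluctuation. We ask at what rate reliable communication is possible when every codeword must respect the limit.

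Several related capacities have been studied. Without thermal memory, the limit is Smith's amplitude constraint [4]. Without a temperature limit, an unlimited battery achieves the average power capacity [5], also with processing cost [6]. Finite batteries are treated in [7], [8], subblock energy constraints in [9], and volume-based lower bounds for sliding-window costs in [10]. In [11], heat raises the noise level but does not constrain the input. Reference [12] counts binary sequences that obey a temperature limit. To our knowledge, matching bounds on the capacity lost to a temperature limit on the Gaussian channel were not known, even for the first order model.

We first solve this problem, up to constant factors, for every non-increasing thermal response and SNR bounded away from zero (Theorem 1). This class contains the response at the heat source of passive RC networks and of linear heat conduction models, including the bioheat equation. The main difficulty is the converse. A good code must have nearly i.i.d. Gaussian outputs [13], [14], but its inputs can be far from i.i.d. We show that the noise nevertheless cannot conceal the suppression of temperature peaks, and that the peaks forced at different time scales add up. The multiscale sum in our formula is modeled on the Dudley–Fernique theory of stationary Gaussian processes [15].

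Next, we combine all three effects of [2] with random energy arrivals. For first order cooling with non-zero harvesting heat, in the temperature-limited regime and without feedback, we find the first two terms of the capacity exactly (Theorem 2). The loss is now of order $1/\tau$ instead of $\tau^{-2/3}$. The reason is that the energy intake becomes a second heat source, invisible to the receiver, which can cancel the fluctuations of the codeword.

## II. MODEL AND PROBLEM FORMULATION

The channel is $Y_k=X_k+Z_k$ with i.i.d. $Z_k\sim\mathcal N(0,1)$. Rates are in nats, and capacity refers to vanishing average error probability. Sending $x$ consumes energy $e(x)=x^2+\epsilon_p\mathbf 1\{x\neq0\}$, all of which is counted as heat. We write $e_k=e(X_k)$. The energy arrivals $E_k\ge0$ are i.i.d. with finite mean, and independent of the message and the noise. The transmitter chooses an intake $U_k\in[0,E_k]$.

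The temperature in excess of that of the environment is
$$\theta_k=\sum_{j=0}^{k-1}h_jH_{k-j},\qquad H_k=e_k+\epsilon_hU_k. \tag{1}$$
Here $h$ is a *thermal response*, meaning that $h_0\ge h_1\ge\dots\ge0$ and, by choice of units, $\sum_jh_j=1$. For a passive reciprocal linear thermal system, the spectral theorem makes the response at the source a positive mixture of decaying exponentials, so it is non-increasing.

The battery is unlimited and initially empty. For every message, realization and time $k$, we require
$$\theta_k\le T_\delta, \tag{2}$$
$$\sum_{i\le k}(e_i+\epsilon_l\theta_i)\le\sum_{i\le k}U_i, \tag{3}$$
where $T_\delta>0$. The non-negative constants $\epsilon_l,\epsilon_p,\epsilon_h$ describe leakage, processing cost and harvesting heat, following [2]. We assume throughout that
$$\epsilon_h\epsilon_l<1,\qquad \mathbb E[E_1]>\frac{1+\epsilon_l}{1+\epsilon_h}\,T_\delta . \tag{4}$$
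The first condition says that harvested energy exceeds the leakage it causes. The second says that the arrivals can sustain operation at the temperature limit.

Since $\sum_{i\le k}\theta_i\le\sum_{i\le k}H_i$, constraint (3) holds whenever
$$B_k:=\sum_{i\le k}\big[(1-\epsilon_h\epsilon_l)U_i-(1+\epsilon_l)e_i\big]\ge0. \tag{5}$$
Our transmitters shut down permanently just before $B_k$ would become negative, and we count this as an error.

First, we take $\epsilon_p=\epsilon_h=0$ and an arbitrary thermal response. With $P=T_\delta$, constraint (2) reads
$$\sum_{j=0}^{k-1}h_jX_{k-j}^2\le P\quad\text{for all }k. \tag{6}$$
Summing (6) gives $\sum_{i\le k}X_i^2\le(P+o(1))k$, uniformly over codewords. With $U_k=E_k$, the process $B_k$ thus has positive drift by (4). A silent prefix of $\lceil\sqrt n\rceil$ symbols, as in the save-and-transmit scheme of [5], makes the shutdown probability vanish with the blocklength $n$. Hence (3) does not affect capacity here. Let $C_h$ and $C_h^{\rm fb}$ be the capacities under (6) without and with output feedback. The losses are
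$$\Delta=\tfrac12\log(1+P)-C_h,\qquad \Delta^{\rm fb}=\tfrac12\log(1+P)-C_h^{\rm fb}.$$

Next, we keep all three effects, with $\epsilon_h>0$, and take the first order response
$$h_j=(1-\alpha)\alpha^j,\qquad\alpha=1-1/\tau. \tag{7}$$
Let $C_\tau$ be the capacity under (1)–(3) and (7), without feedback.

## III. GENERAL THERMAL RESPONSE: PROBLEM IN (6)

For an integer $J\ge1$, let $\mathcal D_J$ be the set of numbers $1,2,4,\dots$ not exceeding $J$. Define
$$V(n)=\Big(\sum_{j<n}h_j^2\Big)^{1/2},\qquad \Phi(J)=Jh_0+\sum_{s\in\mathcal D_J}\sqrt s\;V(2^{J-s}),$$
$$\Lambda(h)=\min_{J\ge1}\big\{2^{-J}+\Phi(J)\big\}.$$

**Theorem 1** *There is an absolute constant $K$, and for each $P_0>0$ a constant $c>0$, such that for every thermal response $h$ and every $P\ge P_0$,*
$$c\,\Lambda(h)\le\Delta^{\rm fb}\le\Delta\le K\,\Lambda(h).$$

The term $2^{-J}$ is the rate spent on removing energy fluctuations slower than $2^J$ symbols. The term $\Phi(J)$ is the temperature margin needed for the faster ones.

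In this section we rescale so that the limit in (6) is $1$ and the noise variance is $\nu=1/P\le\nu_0=1/P_0$. Let $Q=\mathcal N(0,1+\nu)$, and write $D(Y^n\|Q^n)$ for the divergence of the output law from $Q^n$. The mutual information of an input distribution, or of a feedback code, is the output entropy minus the noise entropy. It therefore equals
$$\frac n2\log\Big(1+\frac1\nu\Big)-\sum_{k=1}^n\frac{1-\mathbb EX_k^2}{2(1+\nu)}-D(Y^n\|Q^n). \tag{8}$$

We write $v_s=V(2^{J-s})$. Monotonicity of $h$ gives $h_n\sqrt n\le V(n)$ and $V(4n)\le2V(n)$. The positive constants $c,K$ may change from line to line. They are absolute in Section III-A, and depend only on $P_0$ in Sections III-B to III-D.

### A. Achievability

Fix $J$ and let $m=2^J$. Let $G_1,\dots,G_m$ be i.i.d. $\mathcal N(0,1)$. Put $\zeta_k=G_k^2-1$ for $1\le k\le m$, and $\zeta_k=0$ otherwise. The first lemma is a chaining estimate.

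**Lemma 1** $\ \mathbb E\max_{1\le k\le2m}\big|\sum_{j<2m}h_j\zeta_{k-j}\big|\le K\Phi(J)$.

**Proof:** Partition the lags $[0,2m)$ into intervals indexed by $s\in\mathcal D_J$. The left endpoint is $2^{J-2s}$ if $2s\le J$, and $0$ otherwise. The right endpoint is $2^{J-s}$ if $s\ge2$, and $2m$ if $s=1$. Let $g$ be $h$ restricted to interval $s$, so that $\|g\|_2\le2v_s$.

Take a grid of times with spacing $r=\max(1,2^{J-4s})$. It has $2m/r\le2^{4s+1}$ points. The Laurent–Massart inequality [16] gives
$$\mathbb P\big(|(g*\zeta)_k|>2\|g\|_2\sqrt x+2\|g\|_\infty x\big)\le2e^{-x}.$$
By the union bound, the expected maximum over the grid is at most $K(\sqrt s\,v_s+sh_0)$.

If $r>1$, the left endpoint is $n=2^{J-2s}=\sqrt{mr}$, and $g$ has total variation at most $2h_n$. We have
$$(g*\zeta)_{k+i}-(g*\zeta)_k=\sum_j(g_j-g_{j-1})\sum_{l=1}^i\zeta_{k+l-j}.$$
By the inequalities of Minkowski and Doob, its maximal absolute value over $0\le i\le r$ has $L^4$ norm at most $Kh_n\sqrt r$. The expected maximum over all grid cells is thus at most
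$$K(2m/r)^{1/4}h_n\sqrt r\le Kh_n\sqrt n\le Kv_s.$$
Summing over $s$ proves the lemma. ∎

**Lemma 2** $\ \Delta\le K\big(2^{-J}+\Phi(J)\big)$.

**Proof:** The sum $\sum_k\zeta_k$ has mean zero and kurtosis at most $15$. By Hölder's inequality, it takes each sign with probability at least $1/60$. By Lemma 1 and the inequalities of Kolmogorov and Markov, there are events $\mathcal A_+$ and $\mathcal A_-$, each of probability at least $1/120$, on which
$$\pm\sum_k\zeta_k\ge0,\qquad\max_k\Big|\sum_{i\le k}\zeta_i\Big|\le K\sqrt m,\qquad\max_{1\le k\le2m}\Big|\sum_{j<2m}h_j\zeta_{k-j}\Big|\le K\Phi(J).$$

For $n$ a multiple of $m$, generate $G^n$ block by block. Condition the next block on $\mathcal A_-$ if the running sum of $G_k^2-1$ is non-negative, and on $\mathcal A_+$ otherwise. This is the familiar running digital sum rule of line coding. The sum of $G_k^2-1$ over any interval is then at most $K\sqrt m$ in absolute value. The density of $G^n$ with respect to the i.i.d. law is at most $120^{n/m}$.

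In $\sum_{j<k}h_j(G_{k-j}^2-1)$, the current and previous blocks contribute at most $K\Phi(J)$. By summation by parts, all older blocks together contribute at most $Kh_m\sqrt m\le K\Phi(J)$.

Now concatenate such words, separated by silent guard intervals. Since $G_k^2\le1+K\sqrt m$, a guard length independent of $n$ limits the heat left by earlier words to $\Phi(J)$. Hence $X=G/\sqrt\rho$ always satisfies (6), with $\rho=1+K\Phi(J)$.

By data processing, the output divergence of one word is at most $(n/m)\log120$. Apply (8) with $\rho\nu$ in place of $\nu$, use the coding theorem with words as letters, and let $n\to\infty$. This gives
$$C_h\ge\tfrac12\log(1+P/\rho)-\frac{\log120}{m}\ge\tfrac12\log(1+P)-\frac{\rho-1}2-\frac{\log 120}m.\qquad∎$$

### B. Reduction to a Stationary Process

Write $\xi_k=X_k^2-1$, $\eta_k=Y_k^2-1-\nu$, and $\langle f,\xi\rangle=\sum_jf_j\xi_j$.

**Lemma 3** *There are a stationary process $(X_k,Z_k)_{k\in\mathbb Z}$ with bounded $X_k$, and a number $d\ge0$, such that with $Y_k=X_k+Z_k$:*

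1. *$Z_k\sim\mathcal N(0,\nu)$ is independent of $\big((X_i)_{i\le k},(Z_i)_{i<k}\big)$.*
2. *The margin $S_k=-\sum_{j\ge0}h_j\xi_{k-j}$ is non-negative.*
3. *$D(Y^w\|Q^w)\le wd$ for all $w$.*
4. *With $u=\mathbb ES_0=1-\mathbb EX_0^2$, we have $\frac u{2(1+\nu)}+d\le\Delta^{\rm fb}$.*

**Proof:** Take feedback codes with vanishing error probability and rates tending to $C_h^{\rm fb}$. Extend the input by zeros and the noise by independent copies. Shift time by an index uniform on $\{1,\dots,n\}$. Since $X_k^2\le1/h_0$, along a subsequence the shifted processes converge weakly to a stationary process, and $D(Y^n\|Q^n)/n$ converges to some $d$.

Properties 1 and 2 pass to the limit. Property 4 follows from (8) and Fano's inequality.

Divergence from a product measure is superadditive over disjoint windows. The divergences of all windows of length $w$ in $\{1,\dots,n\}$ therefore sum to at most $wD(Y^n\|Q^n)$. Convexity and lower semicontinuity give property 3. ∎

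We work with this process for the rest of the converse. By Pinsker's inequality, the probability of an event determined by $w$ consecutive outputs is within $\sqrt{wd}$ of its probability under $Q^w$.

The next lemma uses Talagrand's transportation inequality [17], which was applied to good codes in [14]. It states that $W_2^2(Y^n,Q^n)\le2(1+\nu)D(Y^n\|Q^n)$, where $W_2$ is the quadratic Wasserstein distance.

**Lemma 4** *For every $f\in\ell^1(\mathbb Z)$,*
$$c\|f\|_2-K\|f\|_1\sqrt d\le\mathbb E|\langle f,\xi\rangle|\le K\|f\|_2+K\|f\|_1\sqrt d.$$

**Proof:** By approximation and scaling, assume that $f$ has finite support and $\|f\|_2=1$. Couple $Y^n$ with $Y'^n\sim Q^n$ optimally, and define $\eta'$ from $Y'$. The transportation and Cauchy–Schwarz inequalities give $\sum_{k\le n}\mathbb E|\eta_k-\eta'_k|\le Kn\sqrt d$. For large $n$, some translate of $f$ supported in $\{1,\dots,n\}$ therefore satisfies
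$$\mathbb E|\langle f,\eta-\eta'\rangle|\le K\|f\|_1\sqrt d.$$
By stationarity, we may replace $f$ by this translate.

Let $W=\langle f,\eta'\rangle$, $M=\langle f,\eta-\xi\rangle$ and $\sigma^2=2(1+\nu)^2$. Since $\langle f,\xi\rangle=W-M+\langle f,\eta-\eta'\rangle$, it suffices to show that $c\le\mathbb E|W-M|\le K$.

We have $\mathbb EW^2=\sigma^2$ and $\mathbb EW^4\le15\sigma^4$. The variables $\eta_k-\xi_k=2X_kZ_k+Z_k^2-\nu$ are martingale differences, so
$$\mathbb EM^2\le4\nu+2\nu^2=\sigma^2-2.$$
This gives the upper bound. For the lower bound, let $\hat W$ be $W$ clipped to $[-L,L]$, with $L^2=30\sigma^4$. Then
$$\mathbb E[W\hat W]\ge\sigma^2-\frac{15\sigma^4}{L^2}=\sigma^2-\tfrac12,\qquad\mathbb E[M\hat W]\le\sigma\sqrt{\sigma^2-2}\le\sigma^2-1.$$
Hence $\mathbb E|W-M|\ge1/(2L)$. ∎

**Lemma 5** *There is $c_1\in(0,1]$, depending only on $P_0$, such that $md\le c_1$ implies $V(m)\le Ku$.*

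**Proof:** Write $S_{-m}-S_0=\langle f,\xi\rangle$. Its coefficients are $h_j-h_{j-m}$, where $h_j=0$ for $j<0$. Thus $\|f\|_2\ge V(m)$ and $\|f\|_1=2\sum_{j<m}h_j\le2\sqrt m\,\|f\|_2$. Since $S_k\ge0$, we have $\mathbb E|\langle f,\xi\rangle|\le2u$. Now apply Lemma 4. ∎

### C. Peaks at a Single Time Scale

We transfer rare events from the output to the input through a pair of likelihood ratios. For finitely supported $\phi$ with $\|\phi\|_\infty\le c_2:=1/(8+8\nu_0)$, define
$$\ell=\prod_j\sqrt{1-2\phi_j}\;e^{\phi_jX_j^2},\qquad L=\prod_j\sqrt{\frac{1-2\phi_j}{1+2\nu\phi_j}}\;\exp\Big(\frac{\phi_jY_j^2}{1+2\nu\phi_j}\Big).$$
Gaussian integration gives
$$\mathbb E[L/\ell]=1,\qquad\mathbb E_QL=1,\qquad\max\big(\mathbb E_QL^2,\ \mathbb E_QL^{-1}\big)\le e^{K\|\phi\|_2^2}, \tag{9}$$
where $\mathbb E_Q$ refers to i.i.d. outputs with law $Q$.

Indeed, factor $j$ of $L/\ell$ has conditional mean one given $X_j$ and the past, by property 1. Under $Q$, factor $j$ of $L$ has the law of $\sqrt{1-y}\,e^{yG^2/2}$, with $G$ standard normal and $y=2(1+\nu)\phi_j/(1+2\nu\phi_j)\in[-\frac13,\frac13]$. Its moments of orders $1$, $2$ and $-1$ are $1$, $(1-y)/\sqrt{1-2y}$ and $1/\sqrt{1-y^2}$.

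We also have $\log\ell\le\langle\phi,\xi\rangle$. If $\phi\ge0$, then $\log\ell\le\langle\phi,\xi\rangle-\|\phi\|_2^2$.

**Lemma 6** *Let $f\ge0$ be supported on $w$ consecutive indices, and let $s\ge1$. Each of the events*
$$\langle f,\xi\rangle>K\big(\sqrt s\,\|f\|_2+s\|f\|_\infty\big),\qquad\langle f,\xi\rangle<-K\sqrt s\,\|f\|_2$$
*has probability at most $2^{-s}+\sqrt{wd}$.*

**Proof:** Take $\phi=\pm\lambda f$ with $\lambda=\min(\sqrt s/\|f\|_2,\ c_2/\|f\|_\infty)$. If $\langle\phi,\xi\rangle<-4s-K\|\phi\|_2^2$, then either $L/\ell>e^{2s}$ or $L^{-1}>e^{2s+K\|\phi\|_2^2}$. By (9), this has probability at most $2e^{-2s}+\sqrt{wd}$. Both tails therefore obey the stated probability bound at the threshold $K(\sqrt s\|f\|_2+s\|f\|_\infty)$.

To improve the lower tail, set aside the coordinates with $f_j>\|f\|_2/\sqrt s$. There are fewer than $s$ of them. Since $\xi_j\ge-1$, they contribute at least $-\sqrt s\|f\|_2$. Apply the bound just proved to the remaining coordinates. ∎

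**Lemma 7** *Let $n,t\ge1$ be integers, $N=2^t$, and $A_k=\sum_{j<n}h_j\xi_{k-j}$. Except on an event of probability at most $K2^{-ct}+2N\sqrt{nd}$,*
$$\max_{1\le l\le N}A_{ln}\ge c\big(\sqrt t\,V(n)+th_0\big).$$

**Proof:** Suppose that, for $1\le l\le N$, we have positive variables $\ell_l,L_l$, where $L_l$ is a function of the outputs in the window $((l-1)n,ln]$ and
$$\mathbb E[L_l/\ell_l]=1,\qquad\mathbb E_QL_l=1,\qquad\mathbb E_QL_l^2\le\sqrt N.$$
If $\max_l\ell_l\le\delta$, then either $N^{-1}\sum_lL_l\le\frac12$ or $N^{-1}\sum_lL_l/\ell_l\ge1/(2\delta)$. The inequalities of Chebyshev and Markov give
$$\mathbb P\big(\max_l\ell_l\le\delta\big)\le4N^{-1/2}+\sqrt{Nnd}+2\delta. \tag{10}$$
We use (10) in two ways, depending on a constant $K_0$ fixed in the first case.

*Case 1: $h_0\sqrt t>K_0V(n)$.* Let $x=\sqrt{t/(4+4\nu_0)}$, and take
$$\ell_l=e^{xX_{ln}-x^2/2},\qquad L_l=e^{xY_{ln}-x^2(1+\nu)/2},\qquad\delta=e^{-x^2/4}.$$
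Here $\mathbb E_QL_l^2\le e^{t/4}\le\sqrt N$. Outside the event in (10), some $X_{ln}$ exceeds $x/4$. By Lemma 6 with $s=2t$, we have $\sum_{1\le j<n}h_j\xi_{ln-j}\ge-K\sqrt t\,V(n)$ for all $l$, except with probability $2^{-t}+N\sqrt{nd}$. Since $h_0\le V(n)$, we obtain
$$\max_lA_{ln}\ge cth_0-K\sqrt t\,V(n).$$
Choosing $K_0=2K/c$ settles this case.

*Case 2: $h_0\sqrt t\le K_0V(n)$.* Use the pair in (9), with $\phi$ defined by $\langle\phi,\xi\rangle=b\sqrt t\,A_{ln}/V(n)$. Then $\|\phi\|_2^2=b^2t$ and $\|\phi\|_\infty\le bK_0$. For a small constant $b>0$, the hypotheses of (10) hold. Take $\delta=e^{-b^2t/2}$. Outside the event in (10), some $l$ satisfies
$$\frac{b\sqrt t\,A_{ln}}{V(n)}-b^2t\ge\log\ell_l>-\frac{b^2t}2.$$
Thus $A_{ln}>\frac b2\sqrt t\,V(n)$, which suffices because $th_0\le K_0\sqrt t\,V(n)$. ∎

### D. Adding the Time Scales

For an integer $r\ge1$, define the quantile
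$$q(r)=\min\{x:\mathbb P(S_0\le x)\ge2^{-r}\}.$$
It is non-increasing in $r$, and $0\le q(r)\le q(1)\le2u$. The next lemma shows that a time with a small margin is usually followed by one with a still smaller margin. Since the margin cannot become negative, the successive drops must fit within $2u$.

**Lemma 8** *There is $a_0\ge2$, depending only on $P_0$, with the following property. Let $n,r,t$ be positive integers with $t\ge a_0r$. Put $w=2^{4t}n$ and $\Gamma^2=V(w)^2-V(n)^2$. If $2^{4t}wd\le1$, then*
$$q(r)-q(2t)\ge c\big(\sqrt t\,V(n)+th_0\big)-K\sqrt t\,\Gamma-K\big(\sqrt r\,V(w)+rh_0\big). \tag{11}$$

**Proof:** Let $N=2^t$, so that $N\sqrt{wd}\le1/N$. Write $-S_k=A_k+A'_k+F_k$, where the three terms collect the lags in $[0,n)$, $[n,w)$ and $[w,\infty)$.

The coefficients of $F_k-F_0$ are bounded by $h_w$ and have $\ell^1$ norm at most $2kh_w$. For $1\le k\le Nn$, Lemma 4 therefore gives
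$$\mathbb E|F_k-F_0|\le Kh_w\sqrt{Nn}\le KV(w)N^{-3/2}.$$
We now have four estimates, with $l$ ranging over $1,\dots,N$:

- By Markov's inequality, $\max_l|F_{ln}-F_0|\le V(w)$, except with probability $KN^{-1/2}$.
- By Lemma 7, $\max_lA_{ln}\ge c(\sqrt t\,V(n)+th_0)$, except with probability $K2^{-ct}+2/N$.
- By Lemma 6 with $s=2t$, $\min_lA'_{ln}\ge-K\sqrt t\,\Gamma$, except with probability $2/N$.
- By Lemma 6 with $s=r+2$, $A_0+A'_0\le K(\sqrt r\,V(w)+rh_0)$, except with probability $2^{-r-2}+N^{-2}$.

For large $a_0$, the exceptional probabilities total at most $2^{-r-1}$. Let $g$ be the right side of (11). When all four estimates hold, $\min_lS_{ln}\le S_0-g$. Intersecting with $\{S_0\le q(r)\}$ gives
$$\mathbb P\big(\min_lS_{ln}\le q(r)-g\big)\ge2^{-r-1}.$$
By stationarity and the union bound, $\mathbb P(S_0\le q(r)-g)\ge2^{-r-1-t}\ge2^{-2t}$. Hence $q(2t)\le q(r)-g$. ∎

**Lemma 9** *If $2^Jd\le c_1$, then $\Phi(J)\le Ku$.*

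**Proof:** Let $a\ge a_0$ be a power of two, to be fixed below. Let $\mathcal I$ be the set of $s\in\mathcal D_J$ with $4a^2\le s\le J/2$. For $s\in\mathcal I$, put $t=s/(4a)$ and $r=t/a$.

The range $[2^{J-2s},2^{J-s})$ splits into $a$ consecutive ranges of the form $[n,2^{4t}n)$. One of them has $\Gamma^2\le v_s^2/a$. For this range, $V(n)\ge v_{2s}$, $V(w)\le v_s$ and $2^{4t}wd\le2^Jd\le1$. Lemma 8 gives
$$q\Big(\frac s{4a^2}\Big)-q\Big(\frac s{2a}\Big)\ge\sqrt{\frac s{4a}}\Big(cv_{2s}-\frac{2K}{\sqrt a}v_s\Big)+\Big(c-\frac Ka\Big)\frac{sh_0}{4a}, \tag{12}$$
where $c$ and $K$ do not depend on $a$.

Sum (12) over $s\in\mathcal I$. On the left, each difference $q(2^i)-q(2^{i+1})$ is counted at most $\log_2(2a)$ times, so the total is at most $2u\log_2(2a)$. For the right side, put $\Sigma=\sum_{s\in\mathcal D_J}\sqrt s\,v_s$. Even if $\mathcal I$ is empty,
$$\sum_{\mathcal I}\sqrt s\,v_{2s}\ge\frac{\Sigma-7aV(2^J)}{\sqrt2},\qquad\sum_{\mathcal I}\sqrt s\,v_s\le\Sigma,\qquad\sum_{\mathcal I}s\ge\frac J4-2a^2.$$
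Fix $a$ so large that $2K/\sqrt a\le c/2$. Using $h_0\le V(2^J)$, we obtain $\Sigma+Jh_0\le K(u+V(2^J))$ with a new constant $K$. Lemma 5 completes the proof. ∎

**Proof of Theorem 1:** The upper bound is Lemma 2, and $\Delta^{\rm fb}\le\Delta$ is immediate. By Lemma 3, $d\le\Delta^{\rm fb}$ and $u\le K\Delta^{\rm fb}$. Since $h_0>0$, Lemma 5 shows that $\Delta^{\rm fb}>0$.

If $\Delta^{\rm fb}>c_1/2$, the lower bound follows from $\Lambda(h)\le\frac12+\Phi(1)\le\frac52$. Otherwise, let $J$ be the largest integer with $2^J\Delta^{\rm fb}\le c_1$. Then $2^{-J}\le K\Delta^{\rm fb}$, and Lemma 9 gives $\Phi(J)\le K\Delta^{\rm fb}$. ∎

## IV. LEAKAGE, PROCESSING COST AND HARVESTING HEAT: PROBLEM IN (7)

We return to unit noise variance. All parameters other than $\tau$ are fixed, and constants may depend on them. Define
$$\kappa=\frac{1-\epsilon_h\epsilon_l}{1+\epsilon_h},\qquad P=\kappa T_\delta,\qquad\mathsf C(p)=\max_{\mathbb Ee(X)\le p}I(X;X+Z).$$
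The function $\mathsf C$ is the capacity with processing cost studied in [6]. Let $\mu$ be the maximizer at $p=P$, which is unique by Lemma 10 below.

Let $(X_j^*,E_j)_{j\in\mathbb Z}$ be i.i.d., with $X_j^*\sim\mu$ independent of $E_j$. Put
$$W^+=\sup_{l\ge0}\sum_{j=1}^l\big(e(X_j^*)-T_\delta\big),\qquad W^-=\sup_{l\ge0}\sum_{j=0}^{l-1}\big(T_\delta-e(X^*_{-j})-\epsilon_hE_{-j}\big).$$
The first walk has negative drift because $\kappa<1$, and the second because of (4).

**Theorem 2** *Assume (4) and $\epsilon_h>0$. Then $\omega=\mathbb E\max(W^+,W^-)$ is positive and finite, and as $\tau\to\infty$,*
$$C_\tau=\mathsf C(P)-\frac{\kappa\,\mathsf C'(P)\,\omega}{\tau}+o\Big(\frac1\tau\Big).$$
*This holds whether the arrivals are known only causally at the transmitter, or in advance at both ends.*

Here $W^+$ is the cooling that must be prepared for upcoming large symbols. The variable $W^-$ is the cooling that was unavoidable because recent symbols and arrivals were small. We measure the margin in units of energy by $R_k=\tau(T_\delta-\theta_k)\le\tau T_\delta$. Then (1), (2) and (7) become
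$$R_k=\alpha R_{k-1}+T_\delta-e_k-\epsilon_hU_k\ge0. \tag{13}$$
Since $H_k=\theta_k+(\tau-1)(\theta_k-\theta_{k-1})$, over any time interval we have
$$\Big|\sum_kH_k-\sum_k\theta_k\Big|\le\tau T_\delta. \tag{14}$$

### A. The Optimal Input Distribution

Let $Q^*$ be the output law under $\mu$, and let $i(x)=D(\mathcal N(x,1)\|Q^*)$.

**Lemma 10** *The maximizer $\mu$ exists and is unique. Under $\mu$, the variable $e(X)$ has mean $P$, is unbounded, and has a finite exponential moment. The derivative $\lambda=\mathsf C'(P)$ exists and is positive, and*
$$i(x)\le\mathsf C(P)+\lambda(e(x)-P)\quad\text{for all }x. \tag{15}$$
*For small $|\delta|$, there is a law $\mu_\delta$ with $\|d\mu_\delta/d\mu-1\|_\infty=O(|\delta|)$, mean energy $P-\delta$, and mutual information $\mathsf C(P)-\lambda\delta-O(\delta^2)$.*

**Proof:** The constraint set is weakly compact, since $e$ is lower semicontinuous and $e(x)\ge x^2$. Gaussian channel mutual information is weakly continuous under a second moment bound [18], so a maximizer exists. It is unique because output entropy is strictly concave and Gaussian convolution is injective.

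The function $\mathsf C$ is concave, non-decreasing and unbounded, with $\mathsf C(0)=0$. Hence the constraint is tight, and any supergradient $\lambda$ at $P$ satisfies $0<\lambda\le\mathsf C(P)/P<\frac12$. The law $\mu$ maximizes $I-\lambda\mathbb Ee(X)$. Differentiating toward a point mass gives the usual KKT condition (15), and averaging shows that equality holds $\mu$-almost everywhere.

If $\mu$ had bounded support, then $i(x)\sim x^2/2$ as $x\to\infty$, contradicting $\lambda<\frac12$. Next, bounding the density of $Q^*$ below by the contribution of $[x-1,x+1]$ gives $i(x)\le2-\log\mu([x-1,x+1])$. Equality in (15) then gives $\mu([x-1,x+1])\le Ke^{-\lambda x^2}$ for $\mu$-almost every $x$. This yields the exponential moment.

Since $e(X)$ is not constant, there is a bounded $g$ with $\int g\,d\mu=0$ and $\int ge\,d\mu=1$. Put $\mu_\delta=(1-\delta g)\mu$, with output law $Q_\delta$. Its mutual information is
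$$\int i\,d\mu_\delta-D(Q_\delta\|Q^*)=\mathsf C(P)-\lambda\delta-O(\delta^2),$$
because $D(Q_\delta\|Q^*)\le D(\mu_\delta\|\mu)=O(\delta^2)$. Taking both signs of $\delta$ shows that $\lambda=\mathsf C'(P)$. ∎

By Lemma 10 and the Chernoff bound, $W^+$ and $W^-$ have exponential tails. Also $\mathbb P(W^+>0)>0$. Thus $0<\omega<\infty$.

### B. Converse

**Lemma 11** *Even if both ends know the arrivals in advance, $\liminf_{\tau\to\infty}\tau(\mathsf C(P)-C_\tau)\ge\kappa\lambda\omega$.*

**Proof:** For a code of length $n$, let $\bar e$ and $\bar R$ be the time averages of $\mathbb Ee_k$ and $\mathbb ER_k$. Let $nd$ be the divergence of the law of $(Y^n,E^n)$ from $(Q^*\otimes P_E)^n$, where $P_E$ is the arrival law. By (15),
$$I(X^n;Y^n|E^n)=\sum_k\mathbb E\,i(X_k)-nd\le n\big[\mathsf C(P)-\lambda(P-\bar e)-d\big].$$
Substituting $U_k=(H_k-e_k)/\epsilon_h$ in (3) and using (14) gives $\sum_ke_k\le\kappa\sum_k\theta_k+\tau T_\delta$. By Fano's inequality, for each $\tau$ we can therefore choose a code with $n\ge\tau^3$ such that
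$$\mathsf C(P)-C_\tau\ge\lambda(P-\bar e)+d-\tau^{-2},\qquad P-\bar e\ge\frac{\kappa\bar R}\tau-\frac{T_\delta}{\tau^2}. \tag{16}$$
It suffices to consider a sequence $\tau\to\infty$ along which $\tau(\mathsf C(P)-C_\tau)$ is bounded above. Then $d\to0$ and $\bar e\to P$.

Fix $L$, choose $k$ uniformly from $\{L,\dots,n-L\}$, and consider the window $k-L+1,\dots,k+L$. As in Lemma 3, the divergence of $(Y,E)$ on this window from $(Q^*\otimes P_E)^{2L}$ tends to zero. Without feedback, the noise is independent of $(X,E)$. Dividing characteristic functions by that of the noise shows that $(X,E)$ on the window converges weakly to $(\mu\otimes P_E)^{2L}$.

Realize this convergence almost surely. In each coordinate, lower semicontinuity gives $\liminf e(X)\ge e(X^*)$, while $\limsup\mathbb Ee(X)\le P=\mathbb Ee(X^*)$. Hence $e(X)\to e(X^*)$ in $L^1$.

Iterating (13) forward and backward gives, for $0\le l\le L$,
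$$R_k\ge\sum_{j=1}^l(e_{k+j}-T_\delta),\qquad R_k\ge\sum_{j=0}^{l-1}\alpha^j(T_\delta-e_{k-j}-\epsilon_hE_{k-j}).$$
Take the maximum of these bounds, apply Fatou's lemma as $\tau\to\infty$, and then let $L\to\infty$. We obtain $\liminf\bar R\ge\omega$, and (16) completes the proof. ∎

### C. An Asymptotically Optimal Code and Intake Policy

**Lemma 12** *With only causal knowledge of the arrivals at the transmitter, $\limsup_{\tau\to\infty}\tau(\mathsf C(P)-C_\tau)\le\kappa\lambda\omega$.*

**Proof:** Fix $\omega'>\omega''>\omega$ and put $\delta=\kappa\omega'/\tau$. Let $\omega(\delta,\varepsilon)$ be the value of $\omega$ when $\mu$ is replaced by $\mu_\delta$ and $\varepsilon$ is added to each increment in $W^+$.

For some $\gamma>0$, the increments of both walks have moment generating function at $\gamma$ bounded by a constant less than one, uniformly for small $\delta$ and $\varepsilon$. The suprema are therefore uniformly approximated in mean by finite maxima, and $\omega(\delta,\varepsilon)$ is continuous at $(0,0)$. Fix a small $\varepsilon\in(0,T_\delta/2)$ such that $\omega(\delta,\varepsilon)\le\omega''$ for all large $\tau$.

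*1) Codebook:* A block consists of $\lceil\tau\rceil$ zeros followed by $m=\lceil\tau^3\rceil$ i.i.d. symbols from $\mu_\delta$. Index the latter by $1,\dots,m$. Starting from $r_m=\hat r_m=0$, define the backward Lindley-type recursions
$$r_{k-1}=\alpha^{-1}(r_k+e_k-T_\delta)^+,\qquad\hat r_{k-1}=(\hat r_k+e_k-T_\delta+\varepsilon)^+.$$
Call the block *bad* if $\max_k\hat r_k>\varepsilon\tau$. This has probability at most $Kme^{-c\tau}$. A bad block is replaced by zeros, for which $r\equiv0$.

In any other block, $\alpha\hat r_{k-1}\ge\hat r_{k-1}-\varepsilon$, so backward induction gives $r_k\le\hat r_k$. Each leading zero lowers $\hat r$ by $T_\delta-\varepsilon\ge\varepsilon$ until it vanishes. Thus $r=0$ at both ends of every block.

Conditioning on whether the block is bad shows that the replacement costs at most $\log2+\frac12\mathbb E[\|X^m\|^2;\text{bad}]=O(1)$ in mutual information. By Lemma 10, random codes made of independent blocks can be decoded reliably at all rates below
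$$\mathsf C(P)-\frac{\kappa\lambda\omega'}\tau-O(\tau^{-2}). \tag{17}$$

*2) Temperature:* The transmitter knows its codeword, and hence $r$. It takes the largest $U_k\in[0,E_k]$ that keeps $R_k\ge r_k$. Such a choice exists, since $R_{k-1}\ge r_{k-1}$ implies $\alpha R_{k-1}+T_\delta-e_k\ge r_k$. So (2) always holds, and
$$R_k=\max\big(r_k,\ \alpha R_{k-1}+T_\delta-e_k-\epsilon_hE_k\big).$$

In a block that is not bad, let $\rho_0=0$ and $\rho_k=(\rho_{k-1}+T_\delta-e_k-\epsilon_hE_k)^+$. Using $\alpha r_{k-1}+T_\delta-e_k=\max(r_k,T_\delta-e_k)$, induction gives
$$R_k\le\max(r_k,\rho_k)+\alpha^k\tau T_\delta,\qquad0\le k\le m.$$
The sum of $R_k$ over any block is therefore at most
$$\sum_{k=1}^m\max(\hat r_k,\rho_k)+K\tau^2+m\tau T_\delta\mathbf 1\{\text{bad}\}, \tag{18}$$
where $\hat r$ and $\rho$ are computed from the symbols before replacement. The variables (18) are i.i.d. across blocks. Since $\hat r_k$ and $\rho_k$ are finite-horizon versions of the two suprema defining $\omega(\delta,\varepsilon)$, the mean of (18) is at most $m(\omega''+o(1))$.

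*3) Energy:* The increments in (5) equal $\frac{1+\epsilon_h}{\epsilon_h}(\kappa H_k-e_k)$. By (14), sums of $\kappa H_k-e_k$ over intervals differ by at most $\tau T_\delta$ from sums of $P-\kappa R_k/\tau-e_k$. By (18), the block sums of the latter are bounded below by i.i.d. variables with mean at least
$$mP-\frac{\kappa m(\omega''+o(1))}\tau-m(P-\delta)=\frac{\kappa m}\tau\big(\omega'-\omega''-o(1)\big).$$
This is positive for large $\tau$. For such a fixed $\tau$, the decrease of $B_k$ within one block is bounded. By the strong law, the largest drop of $B_k$ below its starting value is bounded in probability, uniformly in the code length $n$.

Precede the codeword by $\lceil\sqrt n\rceil$ silent symbols with $U_k=\min(E_k,T_\delta/\epsilon_h)$. This respects (2), and the starting value of $B_k$ tends to infinity in probability. The probabilities of shutdown and of decoding error both vanish on average over the random code, hence for some sequence of deterministic codes. So the rates below (17) are achievable. Finally, let $\omega'\downarrow\omega$. ∎

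Lemmas 11 and 12 prove Theorem 2.

## V. EXAMPLES

### A. General Thermal Response

We write $\asymp$ for equality up to constant factors. These may depend on $P_0$, on $\beta$, and on the constants in the assumptions on $h$.

**Corollary 1** *Let $P\ge P_0$ and $\tau\ge4$. The following hold for both $\Delta$ and $\Delta^{\rm fb}$.*

1. *For every thermal response, $ch_0\log(2/h_0)\le\Delta\le Kh_0^{2/3}$.*
2. *If $h_j\asymp\tau^{-\beta}(j+1)^{\beta-1}$ for $j<\tau$, then*
$$\Delta\asymp\begin{cases}\tau^{-2\beta/(2\beta+1)},&\frac12<\beta\le1,\\ \tau^{-\beta}\log\tau,&0<\beta\le\frac12.\end{cases}$$
3. *If $h_j\asymp(\tau(j+\tau_0))^{-1/2}$ for $j<\tau$, with $1\le\tau_0\le\sqrt\tau$, then $\Delta\asymp\tau^{-1/2}\log(2\sqrt\tau/\tau_0)$.*

**Proof:** For part 1, $V(n)\le h_0\sqrt n$ gives $Jh_0\le\Phi(J)\le Kh_02^{J/2}$.

For part 2 and $n\le\tau$, the order of $\tau^\beta V(n)$ is $n^{\beta-1/2}$, $\sqrt{\log 2n}$ or $1$, according as $\beta$ is above, at or below $\frac12$. For $2^J\le\tau$, this gives $\Phi(J)\asymp\tau^{-\beta}2^{J(\beta-1/2)}$ in the first case and $\Phi(J)\asymp\tau^{-\beta}J$ in the others.

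For part 3, $V(n)^2\asymp\tau^{-1}\log(1+n/\tau_0)$. Hence $\Phi(J)\asymp\tau^{-1/2}\log(2^{J+1}/\tau_0)$ for $\tau_0\le2^J\le\tau$.

In each case, minimize $2^{-J}+\Phi(J)$, using that $\Phi$ is increasing. ∎

The case $\beta=1$ covers the first order model of [1], [2], as well as a power limit averaged over a sliding window of $\tau$ symbols. The loss has order $\tau^{-2/3}$, although the temperature of an i.i.d. Gaussian codeword fluctuates by order $\tau^{-1/2}$.

The case $\beta=\frac12$ covers a planar source in perfused tissue, whose response is $e^{-t}/\sqrt{\pi t}$ in units of the thermal time constant. The loss has order $\tau^{-1/2}\log\tau$. A first order model with the same time constant thus understates the loss by a factor of order $\tau^{1/6}\log\tau$.

Part 3 describes a diffusive response that flattens at short lags, as it does for a source of non-zero thickness. It shows that the sum over scales in $\Phi$ is needed. For $\tau_0=\tau^{1/4}$ and $2^J\asymp\sqrt\tau$, both $Jh_0$ and $V(2^J)$ are of smaller order than the loss.

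### B. Harvesting Heat

Let $\epsilon_p=0$ and $\epsilon_hE_1\ge T_\delta$ almost surely. Then $\mu=\mathcal N(0,P)$ and $W^-=0$. Spitzer's formula [19] states that the expected supremum of a random walk $(S_l)_{l\ge0}$ with $S_0=0$ is $\sum_{l\ge1}\mathbb E[S_l^+]/l$. Theorem 2 becomes
$$C_\tau=\frac12\log(1+P)-\frac{P}{2(1+P)\,\tau}\sum_{l\ge1}\frac{\mathbb E(\kappa\chi_l^2-l)^+}{l}+o\Big(\frac1\tau\Big),\qquad P=\kappa T_\delta,$$
where $\chi_l^2$ is chi-squared with $l$ degrees of freedom. The series diverges at $\kappa=1$, that is, without harvesting heat. There, Corollary 1 gives the slower order $\tau^{-2/3}$.

## VI. CONCLUSION

For non-increasing responses and SNR bounded away from zero, the capacity lost to the temperature limit (6) is $\Lambda(h)$ up to constant factors, and feedback does not change its order. For first order cooling with harvesting heat, under (4) and without feedback, the loss is determined exactly to leading order. We have not determined the leading constants in Corollary 1, their dependence on $P$ as $P\to0$, or whether feedback changes the constant in Theorem 2.
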